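# Pull or Wait Is PSPACE-Complete: The Limits of Exactly Optimizing Query Age of Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Pull-or-Wait (PoW) problem of Ildiz, Yavascan, Uysal, and Kartal, a destination requests updates over a channel with i.i.d. delays in $[B_L,B_U]$ to minimize an age penalty at query instants. For periodic queries with period $T>4B_U$, they reduce the problem to a single query and approximate its solution by quantization. We determine how far these two steps can be improved. First, when waiting periods up to $T$ are allowed, the reduction holds for $T\ge 3B_U-B_L$, and the constant $3$ is optimal. Second, for the linear penalty and a finitely supported delay distribution given in binary, deciding whether to pull or wait is PSPACE-complete. Unless $\mathrm P=\mathrm{PSPACE}$, the optimal query age cannot be computed to accuracy $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$. Our hard instances have an exponentially large ratio $B_U/B_L$. If this ratio or the number of delay values is bounded, the optimal single query value is computable in polynomial time.

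**Index Terms:** Age of information, computational complexity, pull-based communication, query age of information, update or wait.

## I. Introduction

Many monitoring applications act on measurements that reach them over a channel with random delay. The *age of information* (AoI), the time since the freshest delivered measurement was generated, quantifies how stale their knowledge is [2]. The *Update-or-Wait* (UoW) problem asks when to transmit so as to minimize the time average of the age. Its solution is a threshold rule [3].

An application may instead read its data only at certain query instants. Ildiz et al. [1] formulate the *Pull-or-Wait* (PoW) problem for this setting. They prove that periodic queries can be treated one at a time if the period exceeds four times the maximum delay. They then solve the single query problem to any desired accuracy, using successively finer grids. The following example suggests why this problem has no solution as simple as that of UoW.

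*Example 1: Let the delay be $1$ or $10$ with equal probability. The optimal UoW policy transmits when the channel is idle and the age is at least $10(\sqrt2-1)$. Now consider a query at time $Q$. A request at $Q-10$, followed if possible by one at $Q-1$, gives an expected age of $7.75$ at the query. Moving the first request to $Q-11$ guarantees that the second can be made. The expected age falls to $6$, which is optimal.*

The best lead time, $11=10+1$, is a sum of possible delays. With more delay values, exponentially many sums compete. This raises two questions. Can the grid computation be replaced by an efficient exact solution? How short can the period be before consecutive queries interfere? Our contributions are as follows.

- For the linear penalty and finitely supported delays given in binary, deciding whether an immediate request is optimal is PSPACE-complete. Computing the optimal query age to exponentially small error is PSPACE-hard, also when $T>4B_U$ (Theorem 2). This does not rule out approximation in time polynomial in $1/\epsilon$.
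- For every penalty and delay distribution admitted in [1], with waiting periods up to $T$ allowed, the condition $T>4B_U$ can be weakened to $T\ge3B_U-B_L$. For a family of three-point distributions with the linear penalty, the reduction fails whenever $2B_U\le T<3B_U-8B_L$ (Theorem 1).
- If the delay takes $m$ values, some optimal single query policy makes at most $m$ requests, each at a lead time that is a sum of at most $m$ delay values (Proposition 2). This gives the matching PSPACE upper bound.

Section II discusses related work, and Section III gives the model. Section IV proves the structural results. Section V proves the complexity lower bound, and Section VI concludes.

## II. Related Work

Query age was studied for erasure channels in [4], and other pull-based freshness problems appear in [5], [6]. Age-optimal scheduling of many interfering links is NP-hard [7]. The PoW problem has one source and one channel, and we know of no earlier complexity lower bound for it.

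PSPACE-hardness of optimization under uncertainty goes back to Papadimitriou [8]. Haase and Kiefer [9] prove it for staying within a budget in an acyclic Markov decision process. Like them, we start from quantified subset sum [10], which we use in the form given in [11]. Their controller chooses among cost distributions that depend on a control state. In PoW, the controller can only wait, and every packet has the same delay distribution. Our reduction stores Boolean values in a function of a single time variable, an idea also used for two-player priced timed games in [12].

The closest works are [1] and [3]. With the linear penalty and no constraints on waiting or rate, the optimal UoW policy of [3] waits $(\beta-Y)^+$ after a delay $Y$, where
$$2\beta E[\max(\beta,Y)]=E[\max(\beta,Y)^2].$$
For finite support, this equation is piecewise quadratic and is solvable in polynomial time. From [1] we take the model, the dynamic program, and the notion of a border point. Proposition 1 sharpens the request-insertion argument of [1, Appendix C], and Proposition 2 refines the grid property of [1, Proposition 6].

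## III. System Model and Problem Definition

Update $j$ is requested and generated at time $R_j$ and delivered at time $R_j+Y_j$. The delays are i.i.d. copies of $Y\in[B_L,B_U]$, where $B_L>0$. We write $F(x)=\Pr(Y\le x)$ and $\bar F=1-F$. Requests are causal and can be made only when the channel is idle. An initial update is delivered at time $0$. The age is
$$\Delta(t)=t-\max\{R_j:R_j+Y_j\le t\}.$$
The penalty $g$ is continuous, nonnegative, and nondecreasing. For queries at $Q_k=kT$, the PoW problem is
$$\bar h_{opt}=\inf_{\pi}\limsup_{n\to\infty}\frac1n\sum_{k=1}^nE[g(\Delta(Q_k))],$$
where $\pi$ ranges over causal policies. The *single query problem* minimizes $E[g(\Delta(Q))]$ for one known $Q$.

The model in [1] caps waiting periods at a constant $M$. We take this cap to be nonbinding. The optimal periodic policy constructed below never waits longer than $T$.

## IV. Problem Formulation and Analysis

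A request at time $Q-x$ has *lead time* $x$. The system is in state $(s,a)$, with $0\le s\le a$, if the channel is idle at time $Q-s$ and the freshest delivered update was requested at $Q-a$. By [1, Proposition 2], the single query problem has an optimal deterministic policy that depends only on this state. Its value $V$ satisfies
$$V(s,a)=\min_{0\le x\le s}\Phi(x,a),\qquad \Phi(x,a)=g(a)\bar F(x)+H(x),\tag{1}$$
$$H(x)=E\big[V(x-Y,x)\mathbf 1\{Y\le x\}\big].\tag{2}$$
A choice $x<B_L$ means that no further request is made for this query.

These equations determine $V$ by induction on $\lfloor s/B_L\rfloor$. The function $V$ is nonincreasing in $s$, and $0\le H(x)\le g(x)F(x)$. The same induction shows that $\Phi$ and $V$ are lower semicontinuous, so the minima exist. Indeed,
$$g(a)-\Phi(x,a)=E\big[(g(a)-V(x-Y,x))\mathbf 1\{Y\le x\}\big]$$
has a nonnegative, locally bounded, upper semicontinuous integrand, and Fatou's lemma applies.

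### A. Location of the Border Point

**Proposition 1.** *The minimum $h=\min_{x\ge B_U}H(x)$ is attained, and its smallest minimizer $x^*$ is at most $2B_U$. If $a\ge2B_U$, then $V(s,a)\ge h$, with equality for $s\ge x^*$.*

**Proof.** Let $h_0$ be the minimum of $H$ on $[B_U,2B_U]$. After a request with lead time $x+B_U$, the lead time $x$ is always available. Hence, for $x<B_U$ and $a\ge2B_U$,
$$\Phi(x,a)\ge\Phi(x,x+B_U)\ge H(x+B_U)\ge h_0.\tag{3}$$
Suppose that $H\ge h_0$ on $[B_U,2B_U+kB_L]$, and let $2B_U<x\le2B_U+(k+1)B_L$. Every choice in state $(x-Y,x)$ costs at least $h_0$, by (3) or by this hypothesis. Thus $H(x)\ge h_0$. Induction on $k$ gives $h=h_0$, and the claims about $V$ follow from (1) and (3). ∎

In the terminology of [1], $h$ is $\bar h^{one}_{opt}$ and $Q-x^*$ is the latest border point.

### B. Periodic Sequence of Queries

**Theorem 1.**

(i) *If $T\ge3B_U-B_L$, then $\bar h_{opt}=h$.*

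(ii) *Let $g(x)=x$, $L\ge7$, and $\eta=1/(8L+16)$. Let $Y$ equal $1$, $L$, $L+2$ with probabilities $\frac12$, $\frac12-\eta$, $\eta$, so that $B_L=1$ and $B_U=L+2$. Then $x^*\ge2B_U-3B_L$, and*
$$\bar h_{opt}\ge h+\eta/17\qquad\text{whenever }\ 2B_U\le T<3B_U-8B_L.$$

**Proof.** Proposition 1 gives $E[g(\Delta(Q_k))]\ge h$ for every policy once $Q_k\ge 2B_U$. To attain this bound in (i), request at $Q_k-x^*$ and then follow (1). The last request for $Q_k$ is made by time $Q_k-B_L$. It is therefore delivered by
$$Q_k-B_L+B_U\le Q_{k+1}-2B_U\le Q_{k+1}-x^*,$$
and the procedure can be repeated. Part (ii) is proved in Appendix A. ∎

Letting $L\to\infty$ shows that the constants $2$ in Proposition 1 and $3$ in Theorem 1(i) are optimal.

### C. Finitely Supported Transmission Delays

From now on, $Y$ has $m$ possible values, called *atoms*, with probabilities $p_y$. The smallest is $B_L$ and the largest is $B_U$.

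**Definition 1.** A lead time $x\ge0$ is *efficient* if $H(x')>H(x)$ for every $x'\in[0,x)$ with $F(x')=F(x)$.

For any $x$, the smallest minimizer of $H$ on $\{x'\in[0,x]:F(x')=F(x)\}$ is efficient. Hence (1) can be restricted to efficient lead times. The point $x^*$ is also efficient.

**Proposition 2.** *Let $x>0$ be efficient.*

(i) *For every atom $y\le x$, each optimal choice $x'$ in state $(x-y,x)$ satisfies $F(x')<F(x)$.*

(ii) *We have $x=y+x'$ for an atom $y$ and an efficient $x'$ with $F(x')<F(x)$.*

*Consequently, efficient lead times are sums of at most $m$ atoms, and some optimal single query policy makes at most $m$ requests.*

**Proof.** (i) First let $y=B_L$, and suppose an optimal $x'$ has $F(x')=F(x)$. Since $V$ is nonincreasing in $s$ and $H(x')\le g(x)F(x)$,
$$H(x)\ge F(x)V(x-B_L,x)=F(x)\big(g(x)\bar F(x)+H(x')\big)\ge H(x').$$
This contradicts efficiency.

Now let $y$ be any atom such that $[0,x-y]$ contains a point with $F(x')=F(x)$. This interval then contains all the optimal choices in state $(x-B_L,x)$. The two states therefore have the same optimal choices, which proves (i).

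(ii) For each atom $y\le x$, let $x_y$ be an efficient optimal choice in state $(x-y,x)$. Put $x''=\max_y(y+x_y)\le x$. Then $F(x'')=F(x)$, and every $x_y$ remains feasible after a request at $x''$. Thus $H(x'')\le H(x)$, and efficiency forces $x''=x$. ∎

**Corollary 1.** *Let $g(x)=x$, with integer atoms and rational probabilities given in binary. Then $h$, $x^*$, and the values of $V$ and $H$ at rational arguments are computable in polynomial space. If $m$ or $B_U/B_L$ is bounded by a constant, $h$ and $x^*$ are computable in polynomial time.*

**Proof.** For nonnegative integers $x$, define
$$\hat H(x)=\sum_{y\le x}p_y\min\big\{x\bar F(x')+\hat H(x'):x'\in\mathbb Z\cap[0,x-y],\ F(x')<F(x)\big\}.$$
By induction and Proposition 2, $\hat H\ge H$, with equality at efficient points. We therefore obtain $V$, $h$, and $x^*$ by minimizing over integers with $\hat H$ in place of $H$. Equation (2) then gives $H$.

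The recursion has depth at most $m$. If $R$ is a common denominator of the probabilities, the denominators of its values divide $R^{m+1}$. Depth-first evaluation thus uses polynomial space.

For $h$ and $x^*$, it suffices to tabulate the recursion on sums of at most $\min(m,2B_U/B_L)$ atoms. There are polynomially many such sums in the stated cases. ∎

## V. PoW Problem Is PSPACE-Complete

**Theorem 2.** *Let $g(x)=x$. Let the input include a delay distribution with finitely many positive integer atoms and rational probabilities, all in binary.*

(i) *Deciding whether an immediate request is optimal in a given rational state $(s,a)$ of the single query problem is PSPACE-complete. It remains hard when the optimal choice in that state is unique.*

(ii) *Deciding whether $x^*$ equals a given integer is PSPACE-complete.*

(iii) *Computing $h$ within an additive error $\epsilon$, given in binary, is PSPACE-hard under polynomial-time Turing reductions. The same holds for $\bar h_{opt}$ with any period $T\ge3B_U-B_L$.*

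The proof has three steps. Widely separated clusters of atoms make (1) and (2) act as a sequence of layers, with one layer per cluster. Each layer performs one operation on a set of integers, which is stored in the downward jumps of a value function. A final cluster converts one membership bit into the location of $x^*$.

### A. Clustered Transmission Delays

Suppose the support consists of clusters $C_0<C_1<\dots<C_n$, each of probability $\rho=1/(n+1)$. Put $l_j=\min C_j$, $t_j=\max C_j$, and $l_{n+1}=\infty$. Assume that every atom has probability at least $p$ and that, for some $K\ge5/p^3$,
$$t_j-l_j\le t_{j-1},\qquad l_j\ge Kt_{j-1}\qquad(2\le j\le n).\tag{4}$$
For $s\ge t_j$, define
$$W_j(s)=\min\{H(x):t_j\le x\le s,\ x<l_{j+1}\}.$$
By Proposition 2, this is a nonincreasing, right-continuous step function. For $j\ge2$, put
$$u_j=t_j+t_{j-1},\qquad b_j=\Pr(Y\le t_j)\Pr(Y\ge l_j)=(j+1)(n-j+1)\rho^2,$$
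$$\Psi_j(x)=b_jx+\sum_{y\le t_j}p_yW_{j-1}(x-y)\qquad(x\ge u_j).\tag{5}$$
The terms with $y\notin C_j$ are constant in $x$, because for them $x-y\ge l_j$.

**Proposition 3.** *Under (4), for $2\le j\le n$,*
$$W_j(s)=\min_{u_j\le x\le s}\Psi_j(x)\qquad(s\ge u_j),\tag{6}$$
$$W_j(s)\ge W_j(u_j)+(p^3K-3)t_{j-1}\qquad(t_j\le s<u_j).\tag{7}$$
*In particular, $h=\min\Psi_n$, and $x^*$ is the smallest minimizer of $\Psi_n$.*

**Proof.** We show that after an efficient request in $[u_j,l_{j+1})$, the next optimal lead time lies in $[t_{j-1},l_j)$. The details are in Appendix B. ∎

### B. Shift Programs

**Definition 2.** A *shift program* is a list of pairs $(D_j,D_j')$, $3\le j\le n-1$, where each $D_j$ and $D'_j$ consists of one or two nonnegative integers. It defines the sets
$$A_2=\{0\},\qquad A_j=(A_{j-1}+D_j)\cap(A_{j-1}+D_j').$$
We require the translates $A_{j-1}+d$, $d\in D_j$, to be disjoint.

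In a *subset-sum game*, a universal and an existential player alternate. Each move selects a number from a prescribed pair of nonnegative integers given in binary. The existential player wins if the selected numbers sum to a given target. Deciding whether this player has a winning strategy is PSPACE-complete [11, Lemma 2].

**Lemma 1.** *From a subset-sum game, one can construct in polynomial time a shift program with $n\ge4$ and an integer $v^*\ge0$ such that the existential player wins if and only if $v^*\in A_{n-1}$.*

**Proof.** See Appendix C. ∎

### C. Construction of the Delay Distribution

Fix such a program and $v^*$. Define
$$U=2+v^*+\sum_{j=3}^{n-1}\max(D_j\cup D_j'),\qquad\lambda_j=(12/\rho)^{n+1-j},$$
$$c_0=(n+2)U,\qquad\Lambda=\lambda_1c_0,\qquad c_1=\frac{\Lambda+(2\rho-\rho^2)c_0}{\rho^2}.$$
Set $\alpha_2=1/10$ and $J_2=b_2\alpha_2$. For $3\le j\le n-1$, set
$$\theta_j=\frac{\rho}{2|D_j|+|D_j'|},\qquad J_j=\frac{\theta_jJ_{j-1}}2,\qquad\alpha_j=\frac{J_j}{b_j}.$$
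Since $b_{j-1}\le2b_j$ and $\rho/6\le\theta_j\le\rho/3\le1/15$, we have $\alpha_j\le\alpha_{j-1}/10$.

Let $1/\omega$ be the least common denominator of $\alpha_2,\dots,\alpha_{n-1}$, and put
$$\kappa=\frac{3J_2}{\Lambda},\qquad\eta=\frac{b_n\omega}{2\Lambda},\qquad\delta_0=\frac{\eta J_{n-1}}{2b_n}.$$
Then $\kappa,\eta\le\rho/2$ and $\delta_0<\omega$. Choose $\delta\in\{\delta_0,\delta_0/2\}$. Finally, let
$$p=\min\{\kappa,\eta,\rho/6\},\qquad K=(\lambda_1+5)/p^3,\qquad c_j=4Kc_{j-1}\quad(2\le j\le n).$$
The distribution is given in Table I, where
$$X_j=c_0+\dots+c_j,\qquad r=t_0+\dots+t_{n-1},\qquad z=X_{n-1}+v^*+2\alpha_{n-1}.$$

**Table I: The delay distribution**

| Cluster | Atoms | Probability of each | Type |
|---|---|---|---|
| $C_0$ | $c_0$ | $\rho$ | |
| $C_1$ | $c_1$ | $\rho$ | |
| $C_2$ | $c_2$ and $c_2+1$ | $(\rho-\kappa)/2$ | 0 |
| | $c_2+2\alpha_2$ | $\kappa$ | 2 |
| $C_j$, $3\le j<n$ | $c_j+d$, $d\in D_j$ | $\theta_j$ | 0 |
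| | $c_j+d+\alpha_j-2\alpha_{j-1}$, $d\in D_j'$ | $\theta_j$ | 1 |
| | $c_j+d+2\alpha_j-2\alpha_{j-1}$, $d\in D_j$ | $\theta_j$ | 2 |
| $C_n$ | $c_n$ | $\rho-\eta$ | |
| | $c_n+r-z+\delta$ | $\eta$ | |

The two atoms of $C_n$ are distinct because $r-z\in\omega\mathbb Z$ and $0<\delta<\omega$. Every atom of $C_j$ is within $U$ of $c_j$. Hence, for $j\geq 2$,
$$t_j-l_j\le2U\le t_{j-1},\qquad l_j\ge c_j/2=2Kc_{j-1}\ge Kt_{j-1},$$
so (4) holds. All the numbers are rationals of polynomial length and are computable in polynomial time.

Write $\partial f(x)=f(x^-)-f(x)$ for the downward jump of $f$ at $x$.

**Proposition 4.** *For $2\le j\le n-1$ and every integer $v\ge0$,*
$$\partial W_j(X_j+v+2\alpha_j)=J_j\,\mathbf 1\{v\in A_j\}.$$

**Proof.** See Appendix D. ∎

**Proposition 5.** *Let $\xi=c_n+r$. There is a number $h_1$, independent of the choice of $\delta$, with the following properties.*

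(i) *If $v^*\in A_{n-1}$, then $x^*=\xi+\delta$ and $h=h_1-b_n(2\delta_0-\delta)$.*

(ii) *If $v^*\notin A_{n-1}$, then $x^*=\xi$, $h=h_1$, and $H(\xi+\delta)>h$.*

**Proof.** See Appendix E. ∎

**Proof of Theorem 2.** Membership in PSPACE follows from Corollary 1. For hardness, apply Lemma 1 and the construction above. Multiplying all times by a common denominator makes them integers and, since $g$ is linear, multiplies all costs by the same factor. Part (ii) now follows from Proposition 5.

For (i), take $s=\xi+\delta$ and $a=s+B_U\geq 2B_U$. Then $V(s,a)=h$. The first inequality in (3) is strict here, so no lead time below $B_U$ is optimal. If $v^*\in A_{n-1}$, then $s=x^*$ and an immediate request is the unique optimal choice.

Otherwise $\xi$ is optimal and $s$ is not. Appendix E shows that $H>h$ on all of $(\xi,\xi+\delta]$. Waiting exactly $\delta$ is therefore the unique optimal choice.

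For (iii), compare the values of $h$ for $\delta=\delta_0$ and $\delta=\delta_0/2$. They differ by $b_n\delta_0/2$ if $v^*\in A_{n-1}$ and are equal otherwise. Two approximations with error at most $b_n\delta_0/10$ distinguish these cases. The statement about $\bar h_{opt}$ follows from Theorem 1(i). ∎

## VI. Conclusions and Future Directions

The reduction of periodic PoW to a single query extends to $T\ge3B_U-B_L$, and no condition $T\ge cB_U$ with $c<3$ suffices in general. For the linear penalty and finitely supported delays given in binary, the resulting pull-or-wait decision is PSPACE-complete, whereas UoW is solvable in polynomial time. Thus, unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time exact method can replace the quantization algorithm of [1].

We leave open the complexity when $B_U/B_L$ is polynomially bounded, and the complexity of the periodic problem with a short period and a constant ratio $B_U/B_L$.

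## Appendix A: Proof of Theorem 1(ii)

Put $\mu=(L+2)/2$. By Proposition 2, whose proof does not use Theorem 1, the efficient lead times below $B_U$ belong to $\{0,1,L,L+1\}$. Direct evaluation gives
$$\Phi(0,a)=a,\qquad\Phi(1,a)=\frac{a+1}2,$$
$$\Phi(L,a)=\frac{3L+1}4+\eta(a-L),\qquad\Phi(L+1,a)=\eta a+(1-\eta)\mu.$$

Let $a\ge L+2$. The first three costs are at least $\mu+\frac12$, and the fourth is at least $\mu$. Induction in (1) and (2) gives $V(s,a)\ge\mu$ for all $s$. If $L+2\le x<2L+1$, then with probability $\frac12$ the delay leaves less than $L+1$ time units. Hence $H(x)\ge\mu+\frac14$ for these $x$.

On the other hand, $h\le H(2L+3)\le\Phi(L+1,2L+3)$, so
$$h+\eta\le\eta(2L+4)+(1-\eta)\mu\le\mu+\tfrac14.$$
It follows that $x^*\ge2L+1=2B_U-3B_L$, and that
$$V(s,a)\ge h+\eta\qquad(s<2L+1,\ a\ge2L+4).\tag{8}$$

Now let $2L+4\le T<3L-2$ and fix any policy. Put $e_k=E[\Delta(Q_k)]-h\ge0$. Let $\nu_k$ be the probability that a request is made in $[Q_k-3,Q_k]$.

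Consider the first time, at or after $Q_k$, when all updates requested by $Q_k$ have been delivered. Relative to $Q_{k+1}$, the state then has $a\ge T\ge2B_U$, so its value is at least $h$. With probability $\nu_k/2$, there is a first request in $[Q_k-3,Q_k]$ and its delay is at least $L$. In that case $s\le T+3-L<2L+1$. By (8),
$$e_{k+1}\ge\eta\nu_k/2.$$

Next, $\Delta(Q_k)\ge1$ always, and $\Pr(\Delta(Q_k)>3)\ge1-\nu_k$. Also $\Pr(\Delta(Q_k)\ge L)\ge\frac12$, because an age below $L$ requires the first request in $(Q_k-L,Q_k]$ to have delay $1$. Integrating these tail bounds gives
$$E[\Delta(Q_k)]\ge1+2(1-\nu_k)+\frac{L-3}2=\mu+\frac12-2\nu_k.$$
Thus $e_k\ge\frac14-2\nu_k$, and so $e_{k+1}+\frac\eta4e_k\ge\frac\eta{16}$. Averaging over $k$ yields $\bar h_{opt}-h\ge\eta/(16+4\eta)\ge\eta/17$. ∎

## Appendix B: Proof of Proposition 3

Fix $j\geq2$. Write $l=l_j$, $t=t_{j-1}$, $q=\Pr(Y\ge l)$, and $P=\Pr(Y\le t_j)$. Then $p\le q\le1-p$ and $u_j\le l+2t<2l\le l_{j+1}$.

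We first show by induction on $\lfloor s/B_L\rfloor$ that
$$V(s,a)\ge ql\qquad(a\ge l).\tag{9}$$
A choice $x'<l$ costs at least $a\bar F(x')\ge ql$. For $x'\ge l$, the induction hypothesis gives $H(x')\ge F(x')ql$. Hence
$$\Phi(x',a)\ge ql+\bar F(x')(a-ql)\ge ql,\tag{10}$$
which proves (9).

Call a lead time $x'<t_j$ *regular* if $t\le x'<l$, and *irregular* otherwise. For $a\ge l$ and $x'<t_j$,
$$\Phi(x',a)\ge ql+p(a-l)+p^2l\,\mathbf 1\{x'\text{ is irregular}\}.\tag{11}$$
For $x'<t$, this follows from $\bar F(x')\ge q+p$. For regular $x'$, it follows from $\bar F(x')=q$. For $l\le x'<t_j$, it follows from (10) and $\bar F(x')\ge p$.

For $u_j\le x<l_{j+1}$, a regular next request is available after every delay $y\le t_j$. The best one costs $qx+W_{j-1}(x-y)$. Thus $H(x)\le\Psi_j(x)$. Since $W_{j-1}\le H(t)\le t$,
$$H(u_j)\le\Psi_j(u_j)\le P(ql+3t).\tag{12}$$

For $t_j\le x<u_j$, the delay $t_j$ leaves only irregular choices. By (9) and (11), $H(x)\ge Pql+p^3l$. Together with (12), this proves (7).

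Now let $x\in[u_j,l_{j+1})$ be efficient. By Proposition 2, all optimal next lead times are below $t_j$. From (11) and (12),
$$P\big(ql+p(x-l)\big)\le H(x)\le H(u_j)\le P(ql+3t).$$
Therefore $x-l\le3t/p$, and
$$qx+t\le ql+4t/p<ql+p^2l.\tag{13}$$
By (11), the best regular choice beats every irregular one. Hence $H(x)=\Psi_j(x)$.

For $s\ge u_j$, the minimum defining $W_j(s)$ is attained at an efficient point, which is at least $u_j$ by (7). This proves (6) with the additional constraint $x<l_{j+1}$. The constraint can be dropped, because $x\ge l_{j+1}$ implies $\Psi_j(x)\ge2Pql>\Psi_j(u_j)$.

Finally, $h=\min W_n$, and $x^*$ is the first point at which $W_n$ attains this value. The last assertion thus follows from (6) and (7). ∎

## Appendix C: Proof of Lemma 1

Intervals in this appendix consist of integers. Number the $k$ moves of the game from last to first, and let move $i$ offer $d_i$ and $d_i'$. Put $G_0=\{0\}$ and
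$$G_i=\begin{cases}(G_{i-1}+d_i)\cap(G_{i-1}+d_i')&\text{for a universal move},\\(G_{i-1}+d_i)\cup(G_{i-1}+d_i')&\text{for an existential move}.\end{cases}$$
The existential player wins exactly when the target $\tau$ belongs to $G_k$.

Let $\sigma_i=\sum_{i'\le i}\max(d_{i'},d'_{i'})$ and $S=\sigma_k+1$, so that $G_i\subseteq[0,S-1]$. Let $N$ be the least power of two above $2S(k+1)$.

The program starts with the steps $D=D'=\{0,2^i\}$, $0\le i<\log_2N$, which produce $[0,N-1]$. The step $D=D'=\{0,N+S\}$ adds a disjoint copy of this interval. The step $D=\{0\}$, $D'=\{N-1\}$ then leaves
$$\{N-1\}\cup[N+S,2N-2]\cup\{o\},\qquad o=2N+S-1.$$
We append one step for each move $i=1,\dots,k$:

- For a universal move, use $D=\{d_i\}$ and $D'=\{d_i'\}$.
- For an existential move, use $D=\{2S\}$ and $D'=\{d_i,d_i'\}$.

Every step meets the disjointness requirement. We claim that after move $i$, the current set translated by $-o$ equals $E_i\cup G_i$, where
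$$[1-N+2Si,\,-S-1]\subseteq E_i\subseteq(-\infty,\,\sigma_i-S-1].$$
This holds for $i=0$. The left inclusion persists because all shifts lie in $[0,2S]$.

The sets $E_{i-1}+d_i$ and $E_{i-1}+d_i'$ contain only negative numbers at most $\sigma_i-S-1$. This gives the right inclusion. It also shows that the nonnegative part after a universal move is $G_i$.

After an existential move, the nonnegative part is the intersection of $G_i$ with the previous set shifted by $2S$. That shifted set contains $[0,S-1]$, because $[-2S,-S-1]\subseteq E_{i-1}$. The nonnegative part is therefore again $G_i$. Taking $v^*=o+\tau$ completes the proof. ∎

## Appendix D: Proof of Proposition 4

*The first layer.* By Proposition 2, the efficient lead times below $l_2$ belong to $\{0,c_0,c_1,X_1\}$. We have $H(c_0)=\rho c_0$. Using $c_0$ as the next lead time whenever possible gives
$$H(c_1)=\rho\big((1-\rho)c_1+\rho c_0\big)+\rho c_1,$$
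$$H(X_1)\le2\rho\big((1-\rho)c_1+c_0\big)=H(c_1)-\Lambda.$$
Thus $X_1$ is efficient, and Proposition 2(i) makes the last inequality an equality. So $W_1$ has exactly one jump, of size $\Lambda$, at $X_1$.

*Locations of jumps.* Put $w_j=t_1+\dots+t_j$. For $j\ge2$, we have $u_j\le w_j\le X_j-2U$. By (5) and (6), for $x>w_j$,
$$0\le\partial W_j(x)\le\partial\Psi_j(x)=\sum_{y\in C_j}p_y\,\partial W_{j-1}(x-y),\tag{14}$$
and every argument $x-y$ exceeds $w_{j-1}$.

Call $y_0+\dots+y_j$, with $y_i\in C_i$, a *full sum*. Induction in (14) shows that beyond $w_j$, the function $W_j$ jumps only at full sums, and these jumps total at most $\Lambda$.

*Steep points.* Call $x\ge t_j$ *steep at level $j$* if
$$W_j(s)-W_j(x)\ge\lambda_j(x-s)\qquad(t_j\le s\le x).$$
The point $X_1$ is steep at level $1$, because $\Lambda=\lambda_1c_0$.

**Lemma 2.** *Let $2\le j\le n$, let $x_0$ be steep at level $j-1$, and let $y\in C_j$ have $p_y\ge\rho/6$. If $x=x_0+y\ge u_j$, then*
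$$\Psi_j(x')-\Psi_j(x)\ge\lambda_j(x-x')\qquad(u_j\le x'\le x).$$
*Moreover, $W_j(x)=\Psi_j(x)$, and $x$ is steep at level $j$.*

**Proof.** In the difference of the two values of (5), the atom $y$ contributes at least $(\rho/6)\lambda_{j-1}(x-x')=2\lambda_j(x-x')$. The other atoms contribute nonnegative amounts, and $b_j\le1\le\lambda_j$. This proves the inequality.

Equation (6) then gives $W_j(x)=\Psi_j(x)$ and the steepness inequality for $s\ge u_j$. It extends to $s<u_j$ by (7), since $p^3K-3\ge\lambda_j$ and $u_j-s\le t_{j-1}$. ∎

We now prove the proposition by induction on $j$, together with the assertion that $X_j+v$ is steep at level $j$ for every $v\in A_j$.

*The case $j=2$.* The function $\Psi_2$ jumps only at $X_2$, $X_2+2\alpha_2$, and $X_2+1$. By Lemma 2, $X_2$ is steep and $W_2(X_2)=\Psi_2(X_2)$. Between $X_2$ and $X_2+2\alpha_2$, the function $\Psi_2$ rises by $2J_2$ and then drops by $\kappa\Lambda=3J_2$. Its running minimum therefore drops by $J_2$. There is no jump at $X_2+v+2\alpha_2$ for $v\ge1$.

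*The case $3\le j\le n-1$.* Fix $v\ge0$, and put $I=(X_j+v,\,X_j+v+2\alpha_j]$. We first identify the full sums in $I$. Let the atom $y_i$ have type $k_i$ and integer shift $d_i$, where $d_2\in\{0,1\}$. By Table I,
$$y_0+\dots+y_j=X_j+\sum_{i=2}^jd_i+e,\qquad e=k_j\alpha_j+\sum_{i=2}^{j-1}\gamma_i\alpha_i,$$
where $\gamma_i=k_i-2\cdot\mathbf 1\{k_{i+1}>0\}\in\{-2,\dots,2\}$.

Since $|e|\le2/9$, membership in $I$ forces $\sum d_i=v$ and $0<e\le2\alpha_j$. If some $\gamma_i$ were nonzero, the smallest such index would give $|e|\ge7\alpha_i/9>2\alpha_j$. Hence all $\gamma_i$ vanish, and $k_j\in\{1,2\}$.

A nonzero term of (14) with $x\in I$ therefore comes from an atom $y$ of type $k\in\{1,2\}$ and shift $d\le v$, with
$$x=X_j+v+k\alpha_j,\qquad x-y=X_{j-1}+(v-d)+2\alpha_{j-1}.$$
By induction, each term of this form equals $\theta_jJ_{j-1}=2J_j$ if $v-d\in A_{j-1}$, and zero otherwise. Define
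$$N=|\{d\in D_j:v-d\in A_{j-1}\}|,\qquad N'=|\{d\in D_j':v-d\in A_{j-1}\}|.$$
On $I$, the function $\Psi_j$ has slope $b_j$. It drops by $2J_jN'$ at offset $\alpha_j$, by $2J_jN$ at offset $2\alpha_j$, and nowhere else. Disjointness gives $N\le1$.

If $N=0$, then $v\notin A_j$, and $W_j$ has no jump at the right endpoint of $I$.

If $N=1$, apply Lemma 2 to the steep point $X_{j-1}+v-d$ and the type-0 atom $c_j+d$, where $d$ is the shift counted by $N$. It shows that $X_j+v$ is steep and that $W_j=\Psi_j$ there. Relative to this common value, $\Psi_j$ equals $(1-2N')J_j$ at offset $\alpha_j$ and $-2N'J_j$ at offset $2\alpha_j$. The jump of its running minimum at offset $2\alpha_j$ is thus
$$\big(\min\{0,1-2N'\}+2N'\big)J_j=J_j\,\mathbf 1\{N'\ge1\}.$$
Since $v\in A_j$ exactly when $N=1$ and $N'\ge1$, the induction is complete. ∎

## Appendix E: Proof of Proposition 5

Write $W=W_{n-1}$. Each of $t_2,\dots,t_{n-1}$ has probability at least $\rho/6$. Repeated use of Lemma 2 shows that $r$ is steep at level $n-1$. It is also the largest full sum at that level, so $W$ is constant on $[r,\infty)$.

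We have $\xi\ge c_n+t_{n-1}+c_0\ge u_n$. Lemma 2, applied to the atom $c_n$, gives $\Psi_n(x)>\Psi_n(\xi)$ for $u_n\le x<\xi$. For $u>0$,
$$\Psi_n(\xi+u)-\Psi_n(\xi)=b_nu-\eta\big[W(z-\delta)-W(z-\delta+u)\big].\tag{15}$$
Since $z-\delta>w_{n-1}$, the bracket is at most $\Lambda$. Thus (15) is positive for $u\ge\omega$.

All full sums at level $n-1$ lie in $z+\omega\mathbb Z$. For $0<u<\omega$, only the jump at $z$ can therefore contribute. By Proposition 4 and $\eta J_{n-1}=2b_n\delta_0$, the difference (15) equals
$$b_nu-2b_n\delta_0\,\mathbf 1\{u\ge\delta\}\,\mathbf 1\{v^*\in A_{n-1}\}.$$
Proposition 3 now gives the stated values of $x^*$ and $h$, with $h_1=\Psi_n(\xi)$. This number is independent of $\delta$, because $W$ does not depend on $\delta$ by (6), and $W(z-\delta)=W(z^-)$.

It remains to show that $H(s)>h$ for $s\in(\xi,\xi+\delta]$ when $v^*\notin A_{n-1}$. In this case, $W(s-y)=W(\xi-y)$ for every atom $y$. Use the notation of Appendix B with $j=n$, and put
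$$f(y)=q\xi+W(\xi-y),\qquad\text{so that }E[f(Y)]=h.$$
Every choice $x'$ in state $(s-y,s)$ costs more than $f(y)$:

- A regular choice costs at least $qs+W(s-y)>f(y)$.
- An irregular choice costs more than $q\xi+t\ge f(y)$, by (11) and by (13) applied to the efficient point $\xi$.
- If $x'\ge t_n$, then $s-y\ge l_n$. Hence $W(\xi-y)=W(s-y)=\min W$, and $f(y)\le h$. Also $x'\le s-B_L<\xi=x^*$, so the cost $H(x')$ exceeds $h$.

Averaging over $y$ gives $H(s)>h$. ∎
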